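\documentclass[11pt,reqno]{amsart}
\usepackage{fullpage,times,amssymb,amsmath,amsfonts}
\usepackage{algorithmic,algorithm}
\usepackage[square]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\ones}{\mathbf 1}
\newcommand{\reals}{\mathbb R}
\newcommand{\symm}{\mathbf S}
\newcommand{\idm}{\mathbf I}
\newcommand{\PH}{\mathcal H}
\newcommand{\Tr}{\mathop{\bf Tr}}
\newcommand{\diag}{\mathop{\bf diag}}
\newcommand{\Proj}{\mathop{\bf proj}}

\title{Nonconvex Relaxations for Seriation: from the Fiedler Vector to 2-SUM}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A Robinson similarity matrix can be reordered by minimizing its Laplacian form over a sphere, which gives the Fiedler vector, or over permutations, which is the 2-SUM problem. These are the two ends of a family of indefinite quadratic programs over the permutahedron. We show that every program in this family has a global minimizer which is monotone in the Robinson order. When the Fiedler value is simple and its eigenvector has no ties, the minimizer is unique up to sign throughout the nonconvex range, sorting it solves seriation, and projected gradient descent from the Fiedler vector converges to it. The proof rests on a structural result: the Laplacian of a nonnegative Robinson matrix dominates that of a conic combination of CUT matrices, with equality at any prescribed monotone vector. We also obtain the exact penalty at which the relaxation becomes tight, an exact semidefinite reformulation, a perturbation bound along the whole path, and solvable cases of 2-SUM which have no Robinson ordering.
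\end{abstract}

\maketitle

\section{Introduction}

We consider a family of nonconvex quadratic programs arising in {\em seriation}. The data is a nonnegative symmetric matrix $A$ of similarities between $n$ variables. In the noiseless case, some unknown ordering turns $A$ into a Robinson matrix (or R-matrix), whose coefficients decrease away from the diagonal \citep{Robi51}, and the task is to find this ordering. Let $L_A$ be the Laplacian of $A$, with eigenvalues $\lambda_1\le\dots\le\lambda_n$. Let $g$ be the vector $(1,\ldots,n)^T$ shifted to have mean zero, and let the permutahedron $\PH$ be the set of vectors $\Pi g$ with $\Pi$ doubly stochastic. The programs are
\begin{equation}\label{eq:qp}
\begin{array}{ll}
\mbox{minimize} & F_\mu(x)\triangleq x^TL_Ax-\mu\|x\|_2^2\\
\mbox{subject to} & x\in\PH,
\end{array}
\end{equation}
in the variable $x\in\reals^n$, where the penalty $\mu\ge0$ pushes the solution towards a permutation of $g$.

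Both ends of this family are well understood. For $\mu<\lambda_2$ the solution is zero, and at $\mu=\lambda_2$ the nonzero solutions are Fiedler vectors. \citet{Atki98} proved that an R-matrix has a monotone Fiedler vector, using Perron--Frobenius theory. For $\mu>\lambda_n$ the objective is strictly concave and \eqref{eq:qp} is the 2-SUM problem of minimizing $x^TL_Ax$ over permutations of $g$, which is NP-hard in general \citep{Geor97}. \citet{Foge13} proved that the identity permutation solves 2-SUM when $A$ is a conic combination of CUT matrices, i.e.\ matrices with a single diagonal block of ones. \citet{Laur15} extended this to all R-matrices and all Toeplitz Robinson dissimilarities by a combinatorial induction, and \citet{Cela18} found further solvable quadratic assignment problems built from CUT matrices.

The range $\lambda_2<\mu<\lambda_n$ is used in practice but, to our knowledge, has no comparable theory. \citet{Foge13} introduced a concave penalty on the matrix $\Pi$, and \citet{Lim14} moved it to the vector $\Pi g$ as in \eqref{eq:qp}. Both keep $\mu$ small enough for the problem to be convex. \citet{Evan19} and \citet{Reca18} instead raise $\mu$ through the indefinite range, warm starting a local method at each step, in the manner of graduated nonconvexity \citep{Blak87} and of path following for graph matching \citep{Zasl09}. These schemes are heuristics. For matching isomorphic graphs, \citet{Dym17} gives conditions under which path following ends at an isomorphism, but there a permutation already minimizes the convex relaxation.

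This suggests a simple question: {\em do all the programs between the Fiedler vector and 2-SUM solve seriation as well?} Neither of the existing arguments applies. The minimizers of \eqref{eq:qp} are in general neither eigenvectors nor vertices, and sorting an arbitrary vector $x$ can increase $x^TL_Ax$, even for a CUT matrix.

We answer this question in two steps. First, we prove a structural result (Theorem~\ref{th:cut}). Given a nonnegative R-matrix $A$ and a monotone vector $z$, there is a conic combination $B$ of CUT matrices, on intervals which are nested or disjoint, such that
\[
L_A\succeq L_B\quad\mbox{and}\quad L_Az=L_Bz.
\]
Thus, although CUT matrices generate only part of the cone of R-matrices, their Laplacians support every Robinson Laplacian from below at every monotone vector.

Second, we use this to solve \eqref{eq:qp} globally (Theorem~\ref{th:main}). For every R-matrix and every $\mu$ there is a monotone global minimizer, and $g$ itself is a global minimizer exactly when $\mu$ is at least the largest increment of $L_Ag$. Suppose moreover that the usual assumption of spectral seriation holds, namely that the Fiedler value is simple and its eigenvector has no ties. Then for each $\mu>\lambda_2$ the minimizer is unique up to sign, is strictly monotone, and is the only nonzero monotone stationary point. These minimizers form a continuous path from the Fiedler vector to $g$, and continuation by projected gradient steps converges to the global optimum at every stage. This holds even though, for large $\mu$, all $n!$ vertices of $\PH$ are strict local minima. Our results concern \eqref{eq:qp} without side constraints, and we show that they fail if the penalty is placed on the matrix $\Pi$.

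Section~\ref{s:cut} proves the structural result and Section~\ref{s:relax} applies it to \eqref{eq:qp}. Section~\ref{s:algos} gives a convergence rate and an exact semidefinite reformulation. Section~\ref{s:apps} treats noisy matrices, solves 2-SUM on some matrices which have no Robinson ordering, and details the counterexample for the matrix penalty.

\subsection*{Notation.} We assume $n\ge3$, except in Lemma~\ref{lem:merge}. We write $\symm_n$ for the symmetric matrices, $\idm$ for the identity and $\ones$ for the vector of ones. For $A\in\symm_n$ we set $L_A=\diag(A\ones)-A$, so $x^TL_Ax=\sum_{i<j}A_{ij}(x_i-x_j)^2$ and the diagonal of $A$ plays no role. A vector is {\em centered} if it is orthogonal to $\ones$, and $g_i=i-(n+1)/2$. The increments of $x$ are $(Dx)_k=x_{k+1}-x_k$. We call $x$ {\em nondecreasing} if $Dx\ge0$ and {\em increasing} if all increments are positive. For an integer interval $I$, we write $\ones_I$ for its indicator vector, $\bar x_I$ for the mean of $x$ on $I$, and $V_I(x)=\sum_{i\in I}(x_i-\bar x_I)^2$. Finally, $\Proj$ is the Euclidean projection on $\PH$.

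\section{R-matrices, CUT matrices \& Haar bases}\label{s:cut}

The aim of this section is to bound $x^TL_Ax$ from below by a conic combination of the functions $V_I(x)$, with no loss at a given increasing vector $z$. We first show that two neighboring variables can be merged while keeping the Robinson property. Repeating this step gives a diagonal lower bound in any Haar basis. We then choose the basis so that the coefficients have the right signs.

\subsection{R-matrices \& modules}

In the following definitions, the coefficients of $A$ may have any sign.

\begin{definition}{\bf (R-matrices)}
A matrix $A\in\symm_n$ is an R-matrix if $A_{il}\le\min\{A_{ij},A_{jl}\}$ for all $i<j<l$. It is pre-R if $\Pi A\Pi^T$ is an R-matrix for some permutation matrix $\Pi$.
\end{definition}

\begin{definition}{\bf (Prime matrices)}
An interval $I$ is a module of an R-matrix $A$ if, for each $j\notin I$, the coefficient $A_{ij}$ does not depend on $i\in I$. We call $A$ prime if its only module with at least two elements is $[1,n]$.
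\end{definition}

For $j\notin I$, the coefficient $A_{ij}$ is monotone in $i\in I$, in a direction which depends only on the side of $I$ where $j$ lies. Hence {\em a module of a sum of R-matrices is a module of each term}. The adjacency matrix of the path $1,\ldots,n$ is prime, so adding any positive multiple of it to an R-matrix gives a prime matrix. Proposition~\ref{prop:fiedler} will show that being prime is exactly the assumption made in spectral seriation.

\begin{definition}{\bf (CUT matrices)}
For an interval $I$, we set $CUT(I)=\ones_I\ones_I^T$.
\end{definition}

This is an R-matrix, with Laplacian form $|I|V_I(x)$. The observation behind the results of \citet{Foge13} is that
\begin{equation}\label{eq:var}
V_I(x)\ge V_I(g)\quad\mbox{for every permutation $x$ of $g$.}
\end{equation}
Indeed, the $a$-th and $b$-th smallest coefficients of $x$ on $I$ differ by at least $|a-b|$.

\subsection{Merging two variables}

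To run an induction we give the variables positive masses $m_i$, and set
\[
Q_{A,m}(x)=\sum_{i<j}m_im_jA_{ij}(x_i-x_j)^2 .
\]
{\em Merging} $k$ and $k+1$ replaces them by a single index $*$, in the same position, with mass $m_k+m_{k+1}$ and value
\[
x_*=\frac{m_kx_k+m_{k+1}x_{k+1}}{m_k+m_{k+1}}.
\]
We call $m',x'\in\reals^{n-1}$ the resulting vectors. If $x$ is increasing, so is $x'$.

\begin{lemma}\label{lem:merge}
Let $n\ge2$, let $A\in\symm_n$ be an R-matrix, let $z$ be increasing and let $1\le k<n$. There are an R-matrix $A'\in\symm_{n-1}$, a number $c\in\reals$ and a positive semidefinite quadratic form $S$, with $S(z)=S(\ones)=0$, such that
\begin{equation}\label{eq:merge}
Q_{A,m}(x)=Q_{A',m'}(x')+c\,(x_{k+1}-x_k)^2+S(x)\quad\mbox{for all }x\in\reals^n .
\end{equation}
If $A$ is prime and $n\ge3$, then in addition $A'$ is prime, and the conditions $x'=0$ and $S(x)=0$ imply $x=0$.
\end{lemma}

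\begin{proof}
Write $a=m_k$ and $b=m_{k+1}$. For any other index $j$,
\begin{equation}\label{eq:common}
a(x_k-x_j)^2+b(x_{k+1}-x_j)^2=(a+b)(x_*-x_j)^2+\frac{ab}{a+b}(x_{k+1}-x_k)^2 .
\end{equation}
This proves \eqref{eq:merge} for a constant matrix of any sign, with $A'$ constant and $S=0$. Off the diagonal, $A$ is a constant plus a conic combination of its {\em layers}, the binary R-matrices indicating where $A_{ij}\ge t$. We construct $(A',c,S)$ for each layer and add up the results.

Suppose then that $A$ is binary. We define $B\in\symm_{n-1}$, equal to $A$ on pairs which do not involve $*$. If $A_{kj}=A_{k+1,j}$, we give $B_{*j}$ this common value, and \eqref{eq:common} accounts for the pairs $(k,j)$ and $(k+1,j)$. The pair $(k,k+1)$ only contributes to $c$. The remaining indices on the right form an interval
\[
J=\{j>k+1:\ A_{kj}=0,\ A_{k+1,j}=1\},
\]
and contribute $b\sum_{j\in J}m_j(x_j-x_{k+1})^2$ to $Q_{A,m}(x)$. If $J$ is not empty, let $M$ be its total mass, let $x_J=\sum_{j\in J}m_jx_j/M$, and set
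\[
p(x)=x_J-x_*,\qquad q(x)=x_{k+1}-x_*=\frac{a}{a+b}(x_{k+1}-x_k),\qquad \gamma=\frac{q(z)}{p(z)}.
\]
Because $z$ is increasing, $0<\gamma<1$. Combining the identities
\[
\sum_{j\in J}m_j(x_j-t)^2=\sum_{j\in J}m_j(x_j-x_J)^2+M(x_J-t)^2,\qquad t\in\{x_{k+1},x_*\},
\]
with $(p-q)^2=(1-\gamma)p^2+(1-1/\gamma)q^2+(q-\gamma p)^2/\gamma$, we get
\begin{equation}\label{eq:key}
\begin{split}
b\sum_{j\in J}m_j(x_j-x_{k+1})^2={}&b(1-\gamma)\sum_{j\in J}m_j(x_j-x_*)^2+b\gamma\sum_{j\in J}m_j(x_j-x_J)^2\\
&+bM\Big(1-\frac1\gamma\Big)q(x)^2+\frac{bM}{\gamma}\big(q(x)-\gamma p(x)\big)^2 .
\end{split}
\end{equation}
The first term is accounted for by setting $B_{*j}=(1-\gamma)b/(a+b)\in(0,1)$ for $j\in J$. The second is $Q_{C,m'}(x')$ with $C=(b\gamma/M)\,CUT(J)$. The third is a multiple of $(x_{k+1}-x_k)^2$. The fourth is a square vanishing at $z$ and $\ones$, and we put it in $S$. The indices $j<k$ with $A_{kj}=1$ and $A_{k+1,j}=0$ are treated symmetrically. This gives \eqref{eq:merge}, where $A'$ is $B$ plus positive multiples of at most two CUT matrices.

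We now check that $B$ is an R-matrix. The part of row $*$ to the right of the diagonal is a convex combination of the corresponding parts of rows $k$ and $k+1$ of $A$, with a coefficient in $(0,1)$ which does not depend on the column. The same holds on the left. An inequality $B_{il}\le B_{ij}$ or $B_{il}\le B_{jl}$, with $i<j<l$, involves at most one of these two parts. It is thus a convex combination of inequalities satisfied by $A$, in which $*$ is replaced by $k$ or by $k+1$. This proves the first statement.

Still in the binary case, let $I'$ be a module of $B$ with $|I'|\ge2$, and let $I$ be its preimage in $[1,n]$. We claim that $I$ is a module of $A$. If $*\notin I'$, then on $I$ columns $k$ and $k+1$ of $A$ are monotone in the same direction and a strict convex combination of them is constant, so both are constant. The other columns are unchanged. If $*\in I'$, pick another index $i\in I'$. For $j\notin I'$ we have $B_{*j}=A_{ij}\in\{0,1\}$, which forces $A_{kj}=A_{k+1,j}=B_{*j}$. The claim follows.

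Finally, let $A$ be any prime R-matrix, with $n\ge3$. A module of $A'$ with at least two elements is a module of the matrix $B$ of each layer. Its preimage is then a module of each layer, hence of $A$, so $A'$ is prime. Since $[k,k+1]$ is not a module of $A$, some layer contributes a square as in \eqref{eq:key} to $S$, from the right or from the left. If $x'=0$ then $p(x)=0$, so $S(x)=0$ gives $x_k=x_{k+1}$, hence $x=0$.
\end{proof}

\subsection{Supporting R-matrices by CUT matrices}

A sequence of merges is described by a binary tree.

\begin{definition}{\bf (Trees \& Haar bases)}
A tree $\mathcal T$ is obtained by splitting $[1,n]$ into a left and a right interval, then splitting these recursively down to singletons. We identify $\mathcal T$ with the $n-1$ intervals $I$ which get split, and call $I^-,I^+$ the left and right parts of $I$. The Haar vector $h_I$ is defined by
\[
h_I^Tx=\sqrt{|I^-||I^+|/|I|}\;(\bar x_{I^+}-\bar x_{I^-}).
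\]
\end{definition}

For $I\in\mathcal T$, the vectors $h_J$ with $J\in\mathcal T$ and $J\subseteq I$ form an orthonormal basis of the centered vectors supported on $I$. Therefore
\begin{equation}\label{eq:haar}
V_I(x)=\sum_{J\in\mathcal T,\,J\subseteq I}(h_J^Tx)^2 .
\end{equation}
This is the familiar fact that Haar bases diagonalize ultrametric Laplacians, see e.g.\ \citep{Khre05}. Note also that $h_I^Tz>0$ when $z$ is increasing.

\begin{proposition}\label{prop:haar}
Let $A$ be an R-matrix, let $z$ be increasing and let $\mathcal T$ be any tree. Define
\begin{equation}\label{eq:U}
\rho_I=\frac{h_I^TL_Az}{h_I^Tz},\qquad U=\sum_{I\in\mathcal T}\rho_I\,h_Ih_I^T .
\end{equation}
Then $L_A\succeq U$ and $L_Az=Uz$. If $A$ is prime, the kernel of $L_A-U$ is spanned by $\ones$ and $z$.
\end{proposition}

\begin{proof}
Start from unit masses and apply Lemma~\ref{lem:merge} $n-1$ times, merging $I^-$ with $I^+$ from the leaves up to the root. The value of a merged variable is the mean of $x$ on the corresponding interval, and $Q$ vanishes once a single variable is left. We obtain
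\[
x^TL_Ax=\sum_{I\in\mathcal T}c_I(h_I^Tx)^2+S(x),
\]
where $S$ is a sum of positive semidefinite forms vanishing at $z$ and $\ones$. These two vectors then lie in the kernel of $S$. In particular $L_Az=\sum_Ic_I(h_I^Tz)h_I$, so $c_I=\rho_I$.

Suppose that $A$ is prime and $S(x)=0$. After subtracting a combination of $\ones$ and $z$, we may assume that $x$ has mean zero on both parts of the root, i.e.\ that the merged vector of dimension two is zero. All intermediate matrices are prime and each term of $S$ vanishes at $x$. Undoing the merges one at a time with the last statement of Lemma~\ref{lem:merge} gives $x=0$.
\end{proof}

The inequality $L_A\succeq U$ has the form of the discrete Picone inequality, which is classical for matrices with nonpositive off-diagonal coefficients. That sign condition fails in Haar bases: for the path on four vertices split in the middle, $h_{[1,2]}^TL_Ah_{[3,4]}=1/2$.

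We now choose the tree, using a recursive splitting rule of the kind found in isotonic regression \citep{Barl72}.

\begin{theorem}\label{th:cut}
Let $A$ be a nonnegative R-matrix and let $z$ be nondecreasing. There are a tree $\mathcal T$ and coefficients $c_I\ge0$ such that
\begin{equation}\label{eq:cut}
x^TL_Ax\ge\sum_{I\in\mathcal T}c_IV_I(x)\quad\mbox{for all }x\in\reals^n,\mbox{ with equality at }x=z .
\end{equation}
When $z$ is increasing, the right hand side is $x^TUx$ with $U$ as in \eqref{eq:U}, and $0\le\rho_I\le\rho_J$ for all $J\subseteq I$ in $\mathcal T$.
\end{theorem}

\begin{proof}
Suppose first that $z$ is increasing and let $w=L_Az$. Starting from the root, split each interval $I$ so as to minimize the ratio
\[
\frac{\bar w_{I^+}-\bar w_{I^-}}{\bar z_{I^+}-\bar z_{I^-}} .
\]
The minimum is $\rho_I$. Fix $I\in\mathcal T$ and let $v$ be the vector $w-\rho_Iz$, shifted by a constant so that it sums to zero on $I$. On any interval where $v$ sums to zero, a split has ratio at least $\rho_I$ if and only if the sum of $v$ over its left part is nonpositive, and it has ratio $\rho_I$ if and only if this sum is zero. So the partial sums of $v$ along $I$ are nonpositive, and the one over $I^-$ vanishes. It follows that $v$ sums to zero on both $I^-$ and $I^+$, and that its partial sums along each of them are nonpositive. Every split of $I^-$ or $I^+$ therefore has ratio at least $\rho_I$.

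At the root, $\ones^Tw=0$ and
\[
\sum_{i\le k}w_i=\sum_{i\le k<j}A_{ij}(z_i-z_j)\le0
\]
for all $k$, so $\rho_{[1,n]}\ge0$. Set $c_{[1,n]}=\rho_{[1,n]}$, and $c_J=\rho_J-\rho_I$ when $J\in\mathcal T$ is one of the two parts of $I$. These coefficients are nonnegative and \eqref{eq:haar} gives $\sum_Ic_IV_I(x)=x^TUx$. Proposition~\ref{prop:haar} yields \eqref{eq:cut}.

If $z$ has ties, apply this to $z+\epsilon g$. There are finitely many trees and $0\le c_I\le h_I^TL_Ah_I\le\lambda_n$, so we can let $\epsilon\to0$ along a subsequence.
\end{proof}

In particular, if $z$ is nondecreasing and $V_I(x)\ge V_I(z)$ for all intervals $I$, then $x^TL_Ax\ge z^TL_Az$ for every nonnegative R-matrix. With $z=g$ and \eqref{eq:var}, this recovers the 2-SUM case of the theorem of \citet{Laur15}. What we use below is that \eqref{eq:cut} is a semidefinite inequality, available at every increasing $z$.

\section{Nonconvex relaxations}\label{s:relax}

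From now on $A$ is a nonnegative R-matrix and $L=L_A$. Since $\PH$ is invariant under permutations, all statements apply to pre-R matrices, with monotonicity understood in any Robinson order. We write $\Lambda$ for any positive number such that
\begin{equation}\label{eq:Lambda}
\Lambda\ge2\max_i\sum_{j\ne i}A_{ij},
\end{equation}
so that $0\preceq L\preceq\Lambda\idm$.

\subsection{Spectral ordering \& prime matrices}

The Fiedler value $\lambda_2$ is the smallest eigenvalue of $L$ on centered vectors, and the corresponding centered eigenvectors are the Fiedler vectors. By \citep[Th.\,3.2]{Atki98}, every R-matrix has a nondecreasing Fiedler vector. Part (i) of the next lemma is the observation on which their proof is based.

\begin{lemma}\label{lem:mono}
(i) The matrix $\idm-L/\Lambda$ maps nondecreasing vectors to nondecreasing vectors.

(ii) Suppose $A$ is prime, $z$ is nondecreasing and not constant, and $(DLz)_k=0$ whenever $(Dz)_k=0$. Then $z$ is increasing.
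\end{lemma}

\begin{proof}
For (i), since $L\ones=0$, it suffices to consider a step $b=\ones_{[l+1,n]}$. We have $(Lb)_i=-\sum_{j>l}A_{ij}$ for $i\le l$, and $(Lb)_i=\sum_{j\le l}A_{ij}$ for $i>l$. Both expressions are nonincreasing in $i$, and the jump from $l$ to $l+1$ is at most $\Lambda$.

For (ii), let $I=[u,v]$ be a maximal interval on which $z$ is constant. By assumption,
\[
0=(Lz)_v-(Lz)_u=\sum_{j\notin I}(A_{vj}-A_{uj})(z_u-z_j).
\]
Each term is nonpositive and $z_j\ne z_u$, so $A_{uj}=A_{vj}$ for all $j\notin I$. Thus $I$ is a module, different from $[1,n]$, and $u=v$.
\end{proof}

\begin{proposition}\label{prop:fiedler}
The matrix $A$ is prime if and only if its Fiedler vector is unique up to scaling and has no repeated values.
\end{proposition}

\begin{proof}
Let $f$ be a nondecreasing Fiedler vector. If $A$ is prime, $f$ is increasing by Lemma~\ref{lem:mono}(ii). Proposition~\ref{prop:haar} with $z=f$ has $U=\lambda_2(\idm-\ones\ones^T/n)$, so its last statement gives uniqueness.

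Conversely, suppose that $f$ is unique up to scaling and let $I\ne[1,n]$ be a module. The space of centered vectors supported on $I$ is invariant under $L$, so $f$ belongs to it or is orthogonal to it. The first case is impossible because $f_1<0<f_n$. In the second case $f$ is constant on $I$, so $|I|=1$ if $f$ has no repeated values.
\end{proof}

\subsection{Stationary points \& global optimality}

A point $z\in\PH$ is {\em stationary} for \eqref{eq:qp} if $z^T(L-\mu\idm)(x-z)\ge0$ for all $x\in\PH$. The next result shows that, at an increasing point, first order information bounds the distance to the global optimum in objective value.

\begin{proposition}\label{prop:gap}
Let $\mu\ge0$, let $z\in\PH$ have all its increments at least $\delta>0$, and let $U$ be given by Theorem~\ref{th:cut}. There is a nondecreasing $s\in\PH$ such that, writing $G=z^T(L-\mu\idm)(z-s)$,
\begin{equation}\label{eq:gap}
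F_\mu(x)\ge F_\mu(z)+x^T(L-U)x-\Big(1+\frac1\delta\Big)G\quad\mbox{for all }x\in\PH .
\end{equation}
In particular, if $z$ is stationary then it is a global minimizer, and
\begin{equation}\label{eq:growth}
F_\mu(x)\ge F_\mu(z)+x^T(L-U)x\quad\mbox{for all }x\in\PH .
\end{equation}
\end{proposition}

\begin{proof}
For $t\ge0$, let $E_t=\sum_{I:\,\rho_I\le t}h_Ih_I^T$. Because $\rho_I$ is nondecreasing down the tree, the splits with $\rho_I\le t$ cut $[1,n]$ into a partition $\tau_t$ made of intervals. On centered vectors, $E_t$ replaces each coefficient by the mean of its block. Hence $E_t$ preserves both $\PH$ and the cone of nondecreasing centered vectors. Moreover,
\begin{equation}\label{eq:blocks}
\|E_tx\|_2^2\le\|E_tg\|_2^2\quad\mbox{for all }x\in\PH .
\end{equation}
For permutations of $g$ this follows from \eqref{eq:var} and the identity $\|E_tx\|_2^2=\|x\|_2^2-\sum_{I\in\tau_t}V_I(x)$. It extends to $\PH$ by convexity.

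On centered vectors we have $U-\mu\idm=N-W$, where
\[
N=\sum_{I\in\mathcal T}(\rho_I-\mu)_+h_Ih_I^T\succeq0,\qquad
W=\sum_{I\in\mathcal T}(\mu-\rho_I)_+h_Ih_I^T=\int_0^\mu E_t\,dt .
\]
Integrating \eqref{eq:blocks} gives $x^TWx\le g^TWg$, so
\begin{equation}\label{eq:lower}
F_\mu(x)\ge x^T(L-U)x-g^TWg\quad\mbox{for all }x\in\PH .
\end{equation}

Take $s=E_\mu g$, which satisfies $Ns=0$ and $Ws=Wg$. Since $Lz=Uz$, we have
\[
G=z^TNz+z^TW(g-z),\qquad F_\mu(z)+g^TWg=G+g^TW(g-z).
\]
If $v$ is centered and nondecreasing, so is $Wv$. The rearrangement inequality then shows that $g$ maximizes $v^TWx$ over $x\in\PH$, so $v^TW(g-z)\ge0$. Choosing $v=z-\delta g$ gives
\[
\delta\,g^TW(g-z)\le z^TW(g-z)\le G .
\]
Therefore
\begin{equation}\label{eq:upper}
F_\mu(z)+g^TWg\le(1+1/\delta)\,G,
\end{equation}
and \eqref{eq:gap} follows from \eqref{eq:lower}. At a stationary point $G\le0$, which gives \eqref{eq:growth}, and $L\succeq U$ gives global optimality.
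\end{proof}

\subsection{The solution path}

It remains to produce increasing stationary points. We use the description of $\PH$ due to \citet{Rado52}: a centered vector $x$ lies in $\PH$ if and only if $\sum_{i\in S}x_i\ge g_1+\dots+g_{|S|}$ for all $S\subseteq[1,n]$.

\begin{lemma}\label{lem:proj}
If $v$ is nondecreasing and $x=\Proj(v)$, then $(Dx)_k\ge\min\{1,(Dv)_k\}$ for all $k$.
\end{lemma}

\begin{proof}
The vector $x$ is nondecreasing, since otherwise swapping two coefficients would give another point of $\PH$ at least as close to $v$. Let $\sigma_k=\sum_{i\le k}(x_i-g_i)\ge0$. If the constraint of a set $S$ of size $k\in[1,n-1]$ is tight, then $\sigma_k=0$, so
\[
(Dx)_k=1+\sigma_{k+1}-2\sigma_k+\sigma_{k-1}\ge1,
\]
which forces $S=[1,k]$. Hence, if $(Dx)_k<1$, no tight set separates $k$ from $k+1$. We can then move $x_k$ and $x_{k+1}$ by small opposite amounts of either sign without leaving $\PH$, and optimality gives $(Dx)_k=(Dv)_k$.
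\end{proof}

The stationary points of \eqref{eq:qp} are the fixed points of the projected gradient map
\[
T_\mu(x)=\Proj\big(x-(L-\mu\idm)x/\Lambda\big).
\]
When $A$ is prime, we let $f$ be the increasing Fiedler vector whose largest increment is one, and define
\[
\mathcal C=\{x\in\PH:\ Dx\ge Df\}.
\]
This compact convex set consists of increasing vectors. It contains $f$, because $g-f$ is centered and nondecreasing, hence has nonpositive partial sums.

\begin{lemma}\label{lem:inv}
If $A$ is prime and $\mu\ge\lambda_2$, then $T_\mu$ maps $\mathcal C$ into itself.
\end{lemma}

\begin{proof}
Let $x\in\mathcal C$ and $v=x-(L-\mu\idm)x/\Lambda$. The vector
\[
v-f=\Big(\idm-\frac L\Lambda\Big)(x-f)+\frac\mu\Lambda(x-f)+\frac{\mu-\lambda_2}{\Lambda}f
\]
is nondecreasing by Lemma~\ref{lem:mono}(i), so $Dv\ge Df$. The increments of $f$ are at most one, and Lemma~\ref{lem:proj} gives $DT_\mu(x)\ge Df$.
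\end{proof}

We can now prove the main result.

\begin{theorem}\label{th:main}
Let $A$ be a nonnegative R-matrix and let $\mu^\star=\max_k(DL_Ag)_k$.
\begin{enumerate}
\item[(a)] For every $\mu\ge0$, problem \eqref{eq:qp} has a nondecreasing global minimizer. The vector $g$ is a global minimizer if and only if $\mu\ge\mu^\star$.
\item[(b)] If $A$ is prime and $\mu>\lambda_2$, there are exactly two global minimizers $\pm z(\mu)$, where $z(\mu)$ is increasing. It is the only nonzero nondecreasing stationary point.
\item[(c)] If $A$ is prime, $z(\mu)$ is continuous on $(\lambda_2,\infty)$. As $\mu$ decreases to $\lambda_2$, it converges to the largest multiple $\bar f$ of $f$ which lies in $\PH$.
\end{enumerate}
\end{theorem}

\begin{proof}
We start with (b). By Lemma~\ref{lem:inv} and Brouwer's theorem, there is a stationary point $z\in\mathcal C$. By Proposition~\ref{prop:gap} it is a global minimizer, and any other global minimizer $x$ satisfies $x^T(L-U)x=0$. Since $x$ is centered, Proposition~\ref{prop:haar} gives $x=cz$ for some $c\in\reals$. Now $F_\mu(z)\le F_\mu(f)<0$ and $F_\mu(x)=c^2F_\mu(z)$, so $c=\pm1$. Both signs are feasible because $\PH=-\PH$.

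Let $y\ne0$ be any nondecreasing stationary point. The vector $v=y-(L-\mu\idm)y/\Lambda$ is nondecreasing and $y=\Proj(v)$. If $(Dy)_k=0$, Lemma~\ref{lem:proj} gives $(Dv)_k=0$, hence $(DLy)_k=0$. So $y$ is increasing by Lemma~\ref{lem:mono}(ii). It is then a global minimizer by Proposition~\ref{prop:gap}, and $y=z$.

In (c), continuity holds because $z(\mu)$ is the unique minimizer of $F_\mu$ over the fixed compact set $\mathcal C$. Writing $z=z(\mu)$, the inequality $F_\mu(z)\le F_\mu(\bar f)$ gives
\[
0\le z^T(L-\lambda_2\idm)z\le(\mu-\lambda_2)\big(\|z\|_2^2-\|\bar f\|_2^2\big).
\]
Any limit point as $\mu\to\lambda_2$ is thus an increasing Fiedler vector in $\PH$ with norm at least $\|\bar f\|_2$, hence equals $\bar f$.

For the first claim in (a), zero is a minimizer when $\mu\le\lambda_2$, so the claim holds for all $\mu$ when $A$ is prime. In general, add $\epsilon$ times the adjacency matrix of the path to $A$, and take a limit point of nondecreasing minimizers as $\epsilon\to0$. For the second claim, $g$ is increasing, so it is a global minimizer if and only if it is stationary. This means that $g$ maximizes $(\mu g-Lg)^Tx$ over $\PH$, which holds if and only if $\mu g-Lg$ is nondecreasing.
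\end{proof}

The threshold $\mu^\star$ can be far below the value $\lambda_n$ which makes the objective concave. For the path with weights $A_{k,k+1}=k(n-k)/2$ we have $Lg=g$, so $\mu^\star=1$, while $\lambda_n$ is of order $n^2$.

Indexing the path by the norm gives a single statement whose two extreme cases are the monotonicity of the Fiedler vector (small $r$) and the optimality of the identity for 2-SUM ($r=\|g\|_2$).

\begin{corollary}\label{cor:sphere}
Let $A$ be a nonnegative R-matrix and $0<r\le\|g\|_2$. The problem
\begin{equation}\label{eq:sphere}
\begin{array}{ll}
\mathrm{minimize} & x^TL_Ax\\
\mathrm{subject\ to} & x\in\PH,\ \|x\|_2=r
\end{array}
\end{equation}
has a nondecreasing solution. If $A$ is prime, this solution is increasing, is the only solution up to sign, and solves \eqref{eq:qp} for some $\mu\ge\lambda_2$.
\end{corollary}

\begin{proof}
Suppose $A$ is prime. If $r\le\|\bar f\|_2$, the solutions are $\pm rf/\|f\|_2$ and we take $\mu=\lambda_2$. Otherwise, Theorem~\ref{th:main} and the intermediate value theorem give $\mu>\lambda_2$ with $\|z(\mu)\|_2=r$. On the feasible set of \eqref{eq:sphere}, the objective differs from $F_\mu$ by a constant, so the solutions are $\pm z(\mu)$. The general case follows by adding a small multiple of the path and passing to the limit.
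\end{proof}

\section{Algorithms}\label{s:algos}

We describe two ways of solving \eqref{eq:qp} to global optimality. The first is a continuation method which makes no explicit use of the Robinson order. The second is a convex reformulation which does.

\subsection{Projected gradient}

Each step of Algorithm~\ref{alg:cont} costs one product with $L$ and one projection on $\PH$. The projection reduces to sorting and isotonic regression, and takes $O(n\log n)$ operations, see e.g.\ \citep{Blon20}. The algorithm commutes with relabeling the variables and with changing the sign of the starting point, so we can analyze it on an R-matrix, starting from $f$.

\begin{algorithm}[ht]
\caption{Continuation from the Fiedler vector.}\label{alg:cont}
\begin{algorithmic}[1]
\REQUIRE A matrix $A$, penalties $\lambda_2<\mu_1<\dots<\mu_p$, a number of inner steps $\ell$.
\STATE Let $x$ be the Fiedler vector, scaled so that the largest gap between consecutive sorted coefficients is one.
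\FOR{$i=1$ to $p$}
\STATE Choose $\Lambda\ge\mu_i$ satisfying \eqref{eq:Lambda}.
\STATE Repeat $\ell$ times: $x\leftarrow\Proj\big(x-(L_A-\mu_i\idm)x/\Lambda\big)$.
\ENDFOR
\ENSURE The vector $x$ at the end of each stage.
\end{algorithmic}
\end{algorithm}

The set $\mathcal C$ does not depend on $\mu$, so all iterates stay in it by Lemma~\ref{lem:inv}. The next result therefore applies to every stage, whatever the schedule.

\begin{proposition}\label{prop:rate}
Let $A$ be prime and $\lambda_2<\mu\le\Lambda$, and let $\delta$ be the ratio of the smallest to the largest increment of the Fiedler vector $f$. If $x^0\in\mathcal C$ and $x^{\ell+1}=T_\mu(x^\ell)$, then $x^\ell\to z(\mu)$ and
\[
F_\mu(x^\ell)-\min_{x\in\PH}F_\mu(x)\le\frac{8\Lambda\|g\|_2^2}{\delta^2\,\ell}\quad\mbox{for all }\ell\ge1 .
\]
\end{proposition}

\begin{proof}
Call $\epsilon_\ell$ the left hand side and write $x=x^\ell$. For all $y$,
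\[
F_\mu(y)\le F_\mu(x)+2x^T(L-\mu\idm)(y-x)+\Lambda\|y-x\|_2^2,
\]
and $x^{\ell+1}$ minimizes this upper bound over $y\in\PH$. The increments of $x$ are at least $\delta$, and $\delta\le1$. Proposition~\ref{prop:gap} thus gives a nondecreasing $s\in\PH$ with $x^T(L-\mu\idm)(x-s)\ge\delta\epsilon_\ell/2$. Both $s$ and $x$ are centered and nondecreasing, so $s^Tx\ge0$ and $\|s-x\|_2^2\le2\|g\|_2^2$. Taking $y=x+\theta(s-x)$ with $\theta\in[0,1]$, we get
\[
\epsilon_{\ell+1}\le\epsilon_\ell-\theta\delta\epsilon_\ell+2\theta^2\Lambda\|g\|_2^2 .
\]
Since $|F_\mu|\le\Lambda\|g\|_2^2$ on $\PH$, the choice $\theta=\delta\epsilon_\ell/(4\Lambda\|g\|_2^2)$ is admissible. It gives $\epsilon_{\ell+1}\le\epsilon_\ell-\kappa\epsilon_\ell^2$ with $\kappa=\delta^2/(8\Lambda\|g\|_2^2)$. Hence $1/\epsilon_{\ell+1}\ge1/\epsilon_\ell+\kappa$ as long as $\epsilon_{\ell+1}>0$, which proves the bound. The iterates converge because $z(\mu)$ is the only minimizer in the compact set $\mathcal C$.
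\end{proof}

\subsection{An exact SDP formulation}

The rate above deteriorates when the Fiedler vector nearly has ties. The following formulation has polynomial size for every R-matrix. It needs the Robinson order, which can be found in polynomial time \citep{Atki98}. Consider
\begin{equation}\label{eq:sdp}
\begin{array}{ll}
\mbox{minimize} & \Tr\big((L-\mu\idm)X\big)\\
\mbox{subject to} & \ones_I^T(X-gg^T)\ones_I/|I|\le p_v-p_{u-1},\quad\mbox{for all intervals }I=[u,v],\\
& p_0=p_n=0,\ X\ones=0,\ X\succeq0,
\end{array}
\end{equation}
in the variables $X\in\symm_n$ and $p\in\reals^{n+1}$.

\begin{proposition}
For every nonnegative R-matrix and every $\mu\ge0$, problems \eqref{eq:qp} and \eqref{eq:sdp} have the same optimal value. If $A$ is prime and $\mu>\lambda_2$, the only optimal matrix is $X=z(\mu)z(\mu)^T$.
\end{proposition}

\begin{proof}
For a partition of $[1,n]$ into intervals, let $E$ be the matrix which averages over its blocks. Summing the constraints over these blocks gives $\Tr(EX)\le g^TEg$. Conversely, if this inequality holds for all partitions and $X\ones=0$, a feasible $p$ is obtained by letting $p_v$ be the largest sum of the left hand sides over partitions of $[1,v]$. The proof of \eqref{eq:blocks} applies to any partition, so $xx^T$ is feasible for all $x\in\PH$, and \eqref{eq:sdp} is a relaxation of \eqref{eq:qp}.

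If $\mu\le\lambda_2$, both optimal values are zero. Let $A$ be prime, $\mu>\lambda_2$ and $z=z(\mu)$. In the notation of the proof of Proposition~\ref{prop:gap}, any feasible $X$ has $\Tr(WX)\le g^TWg$. Using \eqref{eq:upper} with $G\le0$, we get
\[
\Tr\big((L-\mu\idm)X\big)\ge\Tr\big((L-U)X\big)-g^TWg\ge\Tr\big((L-U)X\big)+F_\mu(z).
\]
The optimal values thus agree. An optimal $X$ is a multiple of $zz^T$ by Proposition~\ref{prop:haar}, and the multiple is one since $F_\mu(z)<0$. Finally, the partition into singletons gives $\Tr X\le\|g\|_2^2$, so both optimal values are continuous in $A$ and their equality extends to all nonnegative R-matrices.
\end{proof}

\section{Applications \& examples}\label{s:apps}

\subsection{Noisy similarities}

The Fiedler vector is stable under noise which is small compared with the spectral gap \citep{Davi70}. The matrix $L-U$ supplies a substitute for this gap at every point of the path.

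\begin{proposition}
Let $A$ be prime, let $z$ be the increasing solution of \eqref{eq:sphere}, let $U$ be given by Theorem~\ref{th:cut}, and let $\beta>0$ be the third smallest eigenvalue of $L_A-U$. Let $\tilde A\in\symm_n$ be arbitrary and let $\tilde x$ solve \eqref{eq:sphere} for $\tilde A$. The angle $\theta$ between the lines spanned by $\tilde x$ and $z$ satisfies
\[
\sin\theta\le\frac{2\|L_{\tilde A}-L_A\|_2}{\beta}.
\]
If $A_{il}+\eta\le\min\{A_{ij},A_{jl}\}$ for some $\eta>0$ and all $i<j<l$, then
\[
\beta\ge\frac{2\eta\,g^Tz}{n\max_k(Dz)_k}.
\]
\end{proposition}

\begin{proof}
We have $\beta>0$ by Proposition~\ref{prop:haar}. By Corollary~\ref{cor:sphere}, $z$ is stationary for some $F_\mu$. Since $\|\tilde x\|_2=\|z\|_2=r$, inequality \eqref{eq:growth} and the optimality of $\tilde x$ give
\[
\beta r^2\sin^2\theta\le\tilde x^TL_A\tilde x-z^TL_Az\le\Tr\big((L_{\tilde A}-L_A)(zz^T-\tilde x\tilde x^T)\big).
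\]
The matrix $zz^T-\tilde x\tilde x^T$ has nuclear norm $2r^2\sin\theta$, which proves the first bound.

For the second, let $\alpha=2\eta/n$. Neighboring coefficients of $gg^T$ differ by at most $n/2$, so $A_0=A-\alpha gg^T$ is an R-matrix, and $L_A=L_{A_0}-\alpha gg^T$. For fixed $\mathcal T$ and $z$, formula \eqref{eq:U} is linear in $A$. Applying Proposition~\ref{prop:haar} to $A_0$ with the same tree gives
\[
L_A-U\succeq\alpha\,(g^Tz)\sum_{I\in\mathcal T}\frac{h_I^Tg}{h_I^Tz}\,h_Ih_I^T-\alpha gg^T .
\]
Each ratio in the sum is at least $1/\max_k(Dz)_k$. Restricting to the centered vectors orthogonal to $g$, which form a space of dimension $n-2$, and using the Courant--Fischer theorem, we obtain the bound on $\beta$.
\end{proof}

For small $r$ we have $\beta=\lambda_3-\lambda_2$, the usual spectral gap. At the 2-SUM end, $z=g$ and the second bound reads $\beta\ge\eta(n^2-1)/6$.

\subsection{2-SUM beyond pre-R matrices}

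Because Theorem~\ref{th:cut} is a semidefinite inequality, it can be passed through a matrix inverse. This solves 2-SUM for the similarities obtained by smoothing an R-matrix with its regularized Laplacian kernel.

\begin{proposition}
Let $A$ be a nonnegative R-matrix, $t>0$ and $K=(\idm+tL_A)^{-1}$. The identity permutation solves the 2-SUM problem with similarity matrix $K$. For $0<\sigma<1$, the vector $g$ also minimizes $x^TL_A^\sigma x$ over the permutations $x$ of $g$.
\end{proposition}

\begin{proof}
We have $K\ones=\ones$, so $L_K=\idm-K$. The series
\[
K=\frac1{1+t\Lambda}\sum_{j\ge0}\Big(\frac{t\Lambda}{1+t\Lambda}\Big)^j\Big(\idm-\frac{L_A}\Lambda\Big)^j
\]
and Lemma~\ref{lem:mono}(i) show that $z=Kg$ is increasing. Theorem~\ref{th:cut} gives $0\preceq U\preceq L_A$ with $(\idm+tU)z=g$. Hence $K\preceq(\idm+tU)^{-1}$, and these two matrices agree on $g$. In other words,
\[
x^TL_Kx\ge\sum_{I\in\mathcal T}\frac{t\rho_I}{1+t\rho_I}(h_I^Tx)^2,\quad\mbox{with equality at }x=g .
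\]
The coefficients are nonnegative and nondecreasing down the tree, so by \eqref{eq:haar} the right hand side is a conic combination of the $V_I(x)$. By \eqref{eq:var}, it is minimized over permutations at $g$. The last claim follows because $L_A^\sigma$ is a positive multiple of $\int_0^\infty\big(\idm-(\idm+tL_A)^{-1}\big)t^{-\sigma-1}dt$.
\end{proof}

The matrix $K$ need not be pre-R, so the theorem of \citet{Laur15} does not apply to it. Let $A$ be the binary R-matrix with edges $12$, $13$, $23$, $24$, $34$, $45$, and let $t=1$. The first three columns of $185K$ are
\[
(85,35,35,20,10)^T,\qquad(35,71,34,30,15)^T,\qquad(35,34,71,30,15)^T .
\]
In a Robinson order, the strictly least similar pair of a triple must lie at its ends. The triples $\{1,2,4\}$ and $\{1,3,4\}$ put both $2$ and $3$ between $1$ and $4$. The triple $\{1,2,3\}$ puts $1$ between $2$ and $3$, which is a contradiction.

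\subsection{Penalizing the matrix}

We finally show that the choice of penalty matters. Consider the nonconvex program of \citet[\S3.2.2]{Foge13}, with the single weight vector $g$ and without the symmetry breaking constraint. It minimizes $g^T\Pi^TL_A\Pi g-\mu\|\Pi\|_F^2$ over doubly stochastic matrices $\Pi$.

Take $n=4$, $\mu=8$ and, at first, $A=\ones\ones^T$. The objective is four times the sum of $(w^Tg)^2-2\|w\|_2^2$ over the rows $w$ of $\Pi$. Set $p=w_1+w_4$, $q=w_2+w_3$, $a=w_4-w_1$ and $b=w_3-w_2$, so that $p+q=1$, $|a|\le p$ and $|b|\le q$. Then
\begin{align*}
(w^Tg)^2-2\|w\|_2^2+1+\tfrac34q&=\tfrac54a^2+\tfrac34(q-b^2)+2pq+\tfrac32ab\\
&\ge\tfrac54a^2+\tfrac34(q-b^2)+\tfrac12pq\ \ge\ 0,
\end{align*}
and the left hand side vanishes exactly when $w$ is $(\frac12,0,0,\frac12)$, $(0,1,0,0)$ or $(0,0,1,0)$. The sum of $1+\frac34q$ over the rows is constant. The optimal vectors $\Pi g$ are therefore the permutations of $(-\frac12,0,0,\frac12)^T$.

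Now let $A=\ones\ones^T+\epsilon R$, where $R$ is the path with weights $1,1,10$. This is a prime R-matrix. As $\epsilon\to0$, limit points of the optimal vectors minimize $x^TL_Rx$ among the permutations above. If the nonzero coefficients of $x$ are in positions $i$ and $j$, then $4x^TL_Rx=d_i+d_j+2R_{ij}$ with $d=(1,2,11,10)$, and the minimum is attained only by $\{i,j\}=\{1,2\}$. So for small $\epsilon$, every global minimizer has $\Pi g$ close to $\pm(-\frac12,\frac12,0,0)^T$, and sorting it puts the neighbors $1$ and $2$ at opposite ends. By Theorem~\ref{th:main}, sorting a global minimizer of \eqref{eq:qp} orders the same matrix correctly for every $\mu>\lambda_2$.

\end{document}
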